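# Learning Recurrent Stochastic Binary Networks without the Boltzmann-Gibbs Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** A symmetric binary network driven by stochastic synapses or Gaussian noise generally violates detailed balance, and no usable formula for its stationary distribution is known. We show that it can nevertheless be learned from this distribution, provided that updating is sequential, all neurons are observed and the activation functions are known. For any strictly increasing activations onto $(-1,1)$, energy functions of arbitrary order, up to a constant, correspond one-to-one to positive stationary distributions. The inverse map is a convex minimization. For Zhao's recurrent stochastic binary network with $n$ neurons we obtain two guarantees from independent stationary samples, at every fixed control parameter $0<\beta<1$. If the network is fully connected, with weight matrix of operator norm $O(\sqrt n)$ and known noise variances, a local Hebbian rule without annealing reaches any fixed mean square error after $O(n)$ samples, for large $n$. If the weights are $\pm1$ on an unknown regular graph of known bounded degree, a polynomial-time algorithm finds the graph and the signs exactly from $O(\log n)$ samples. Both orders are optimal. The main tool is a lower bound on steady-state fluctuations that needs neither reversibility nor rapid mixing.

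**Key words:** stochastic binary network; non-equilibrium steady state; identifiability; incremental learning; sample complexity

The learning rule of the Boltzmann machine [2] is derived from an explicit formula for the stationary distribution. That formula requires logistic neurons, whereas physical devices usually supply other kinds of noise. In the recurrent stochastic binary network (RSBN) of Zhao [1] the noise comes from random synapses. Zhao justified Boltzmann learning by approximating the resulting activation with a logistic curve. He noted that the exact energy function is unknown, and he obtained the Markov property only under the hypothesis of detailed balance. Later sampling networks rely on similar approximations [3,4]. However, Gaussian noise does not in general support detailed balance [5], and Section 2 exhibits an RSBN that is not a Markov random field. So it is not clear that the steady state of such a network even determines its weights.

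For logistic neurons the learning problem is well understood. Sparse networks can be learned at any temperature from $O(\log n)$ samples [6–8], and dense random networks can be learned at low temperature [9]. These results rest on the fact that the conditional law of a neuron given the others equals its update rule. That fact is equivalent to detailed balance. The extension to metastable data in [10] assumes approximate detailed balance, and the algorithms of [11] observe every flip of a reversible chain. Dettmer, Nguyen and Berg [12,13] proposed inference from snapshots of a non-equilibrium steady state, and supported it by expansions and numerical experiments. We know of no earlier theorem giving global identifiability or a sample bound for symmetric networks with non-logistic noise.

We prove such theorems here. Symmetry of the weights no longer gives detailed balance, but it still makes the stationarity equations the optimality conditions of a convex function (Theorem 1). A semigroup argument bounds the curvature of this function independently of the size of the network (Theorem 2 and Lemma 2). With known activations and weights of bounded operator norm, under the regularity conditions of Section 3, this yields a local learning rule (Theorem 3) and a recovery algorithm (Theorem 4). The bound on the norm may be any constant, so weak coupling is not assumed.

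## 1 Definition

States are vectors $x\in\{-1,1\}^n$ with $n\ge2$, and $x^j$ is $x$ with coordinate $j$ reversed. Put
$$\partial_jf(x)=\tfrac12x_j\,[f(x)-f(x^j)].$$
This function does not depend on $x_j$. We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. Row $i$ of $A$ is $A_i$. All weight matrices are symmetric with zero diagonal.

**Definition 1.** A *network* is a family of functions $m_i:\{-1,1\}^n\to(-1,1)$, where $m_i$ does not depend on $x_i$. At each step a uniformly chosen neuron $i$ takes a new random state with mean $m_i(x)$.

The chain is irreducible, so it has a unique stationary distribution $\pi$, which is positive. Expectation under $\pi$ is written $\langle\cdot\rangle$. *Samples* always means independent draws from $\pi$.

A chosen neuron flips with probability $c_i=(1-x_im_i)/2$. The transition operator is $I+L/n$, where
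$$Lf=\sum_ic_i\,[f(x^i)-f(x)]=\sum_i(m_i-x_i)\,\partial_if.$$
Stationarity, applied to $f$ and to $f^2$, gives
$$\langle Lf\rangle=0,\qquad \langle fLf\rangle=-2\Big\langle\sum_ic_i(\partial_if)^2\Big\rangle. \tag{1}$$

**Definition 2.** An *activation* is a strictly increasing bijection $\phi:\mathbb R\to(-1,1)$. The *threshold network* with activations $\phi_i$ and energy $-G$ has $m_i=\phi_i(\partial_iG)$. It has *weight matrix* $J$ if $G=\frac12x^TJx$, so that $m_i=\phi_i((Jx)_i)$.

The choice $\phi=\tanh$ gives the Boltzmann machine, with $\pi\propto e^G$. Gaussian noise gives $\phi=2\Phi-1$, where $\Phi$ is the standard normal distribution function.

**Definition 3** (sequential RSBN [1]). Take a simple graph without isolated vertices, weights $w_{ij}=w_{ji}\in[-1,1]$ on its edges, and $0<\beta<1$. Set $w_{ij}=0$ off the edges. When neuron $i$ is chosen, fresh independent signs $W_{ij}$ with means $\beta w_{ij}$ are drawn for its neighbours $j$. The new state is the sign of $\sum_jW_{ij}x_j$, with ties broken by a fair coin. The noise variance of neuron $i$ is $\sigma_i^2=\sum_{j\sim i}(1-\beta^2w_{ij}^2)$.

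## 2 The Stationary Distribution

We first show that conditional independence does not reveal the graph of an RSBN. Take the path $1-2-3$ with unit weights. Then $m_1=m_3=\beta x_2$ and $m_2=\beta(x_1+x_3)/2$. Let $p=\langle x_1x_2\rangle=\langle x_2x_3\rangle$ and $q=\langle x_1x_3\rangle$. Equation (1) for $x_1x_2$ and $x_1x_3$ gives
$$2p=\beta+\tfrac12\beta(1+q),\qquad q=\beta p.$$
Hence $p=3\beta/(4-\beta^2)<\beta$. If $x_1$ and $x_3$ were independent given $x_2$, the symmetry $x\to-x$ would force $q=p^2$, that is, $p=\beta$. So $\pi$ is not a Markov random field on the path.

The next theorem takes the place of the Boltzmann-Gibbs formula. Let $\Psi_i$ be an antiderivative of $\phi_i$. For a distribution $\mu$ define
$$F_\mu(G)=\mathbb E_\mu\sum_i\big[\Psi_i(\partial_iG)-x_i\,\partial_iG\big]. \tag{2}$$

**Theorem 1.** Fix any activations $\phi_1,\dots,\phi_n$. Every positive distribution $\mu$ on $\{-1,1\}^n$ is the stationary distribution of a threshold network with these activations, for a function $G$ of unrestricted order. This $G$ is unique up to an additive constant, and it is the minimizer of the convex function $F_\mu$. In particular, threshold networks with the same activations and different weight matrices have different stationary distributions.

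*Proof.* Consider an edge $\{x^+,x^-\}$ of the cube in direction $i$, where $x_i^\pm=\pm1$. Put $\mu^\pm=\mu(x^\pm)$ and $t=[G(x^+)-G(x^-)]/2$. This edge contributes
$$(\mu^++\mu^-)\Psi_i(t)-(\mu^+-\mu^-)\,t$$
to (2). The contribution is strictly convex in $t$. It tends to $+\infty$ as $|t|\to\infty$, because $\phi_i(\pm\infty)=\pm1$ and $|\mu^+-\mu^-|<\mu^++\mu^-$.

The edge differences determine $G$ up to a constant. So $F_\mu$ is strictly convex and coercive on functions modulo constants. It therefore has exactly one critical point there, its minimizer.

The derivative of $F_\mu$ at $G$ in the direction $f$ is
$$\mathbb E_\mu\sum_i\big[\phi_i(\partial_iG)-x_i\big]\partial_if=\mathbb E_\mu L_Gf,$$
where $L_G$ is the operator $L$ of the threshold network. Thus $G$ is critical exactly when $\mu$ is stationary for that network. □

For logistic neurons, (2) is Besag's negative log-pseudolikelihood [14]. In general it is a sum of matching losses [15]. The convexity argument parallels the classical one for nonlinear resistor networks [16]. A related device, testing a weak equation against the candidate potential, is used for gradient diffusions in [17].

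The usual justification of these losses is unavailable here, because $m_i$ is not the conditional mean of $x_i$ under $\pi$. The quantities $\langle(m_i-x_i)x_j\rangle$ need not vanish. They form an antisymmetric matrix for $i\ne j$, so their contribution cancels in every symmetric direction. Indeed, (1) with $f=\frac12x^T\Delta x$ gives, for every weight matrix $\Delta$,
$$\Big\langle\sum_i(m_i-x_i)(\Delta x)_i\Big\rangle=0. \tag{3}$$

Symmetry cannot be dropped. For odd $\phi$, the network $m_1=\phi(ax_2)$, $m_2=\phi(-ax_1)$ has the uniform stationary distribution for every $a$.

## 3 RSBNs and Threshold Networks

We now state the conditions under which Theorem 1 becomes quantitative, and verify them for the RSBN.

**Definition 4.** Let $B,K\ge1$ and $\gamma:[0,\infty)\to(0,1]$. Given a network, a weight matrix $J$ and activations $\phi_i$, put
$$h=Jx,\qquad e_i=m_i-\phi_i(h_i),\qquad D_{ij}=\partial_jm_i.$$
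The network is *admissible* with parameters $(B,K,\gamma)$ if the following hold for all $x$.

- (A1) $\|J\|\le B$ and $\sum_ie_i^2\le B^2$.
- (A2) $\phi_i(t)-\phi_i(s)\ge\gamma(R)(t-s)$ whenever $-R-1\le s\le t\le R+1$.
- (A3) $\|D\|\le K$, and $\sum_iD_{ij}^2/c_i\le K^2$ for every $j$.

It is *exact* if all the $e_i$ vanish.

**Lemma 1.** Let $B_0\ge1$. The following networks are admissible, with parameters depending only on $B_0$ and on $\phi$ or $\beta$.

(a) A threshold network with $\|J\|\le B_0$ and a common activation $\phi\in C^2$ such that $\phi'>0$, $\phi''$ is bounded, and
$$\sup_{h\in\mathbb R,\ |t|\le2B_0}\ \frac{\phi'(h+t)^2}{1-|\phi(h)|}<\infty .$$
This includes Gaussian, logistic and Cauchy noise. The network is exact.

(b) An RSBN with weights $\pm1$ on a $d$-regular graph and $\|w\|\le B_0\sqrt d$. Here $J=w/\sqrt d$, the activation depends only on $d$ and $\beta$, and the network is exact.

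(c) A fully connected RSBN with $\|w\|\le B_0\sqrt n$. Here $J=w/\sqrt n$ and $\phi_i(h)=2\Phi(\beta\sqrt n\,h/\hat\sigma_i)-1$. The $\hat\sigma_i$ may be any positive numbers with
$$(1-\beta^2)(n-1)\le\hat\sigma_i^2\le n,\qquad \sum_i(\hat\sigma_i-\sigma_i)^2\le B_0^2\,n .$$

*Proof.* (a) Conditions (A1) and (A2) are immediate. By the mean value theorem, $D_{ij}=J_{ij}\phi'(h_i+t_{ij})$ with $|t_{ij}|\le2|J_{ij}|\le2B_0$. So $D$ differs from $\mathrm{diag}(\phi'(h_i))J$ by a matrix with entries $O(J_{ij}^2)$. That matrix has bounded absolute row and column sums, and hence bounded norm. As $\phi'$ is bounded, so is $\|D\|$. Finally, $c_i\ge(1-|\phi(h_i)|)/2$ gives $D_{ij}^2/c_i=O(J_{ij}^2)$. This proves (A3).

For (b) and (c), we first prove (A3) for any RSBN on a $d$-regular graph with $\|w\|=O(\sqrt d)$. Fix $i$ and $x$. The signs $Y_j=W_{ij}x_j$ are independent with means $y_j=\beta w_{ij}x_j$. With $\mathrm{sgn}\,0=0$, the function $m_i=\mathbb E\,\mathrm{sgn}\sum_jY_j$ is multilinear in the $y_j$. Hence, for neighbours $j$ of $i$,
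$$D_{ij}=\beta w_{ij}I_{ij},\qquad I_{ij}=\mathbb E\,\chi\Big(\sum_{k\ne j}Y_k\Big),$$
where $\chi(0)=1$, $\chi(\pm1)=\frac12$, and $\chi=0$ elsewhere.

The covariance of $\mathrm{sgn}\sum_kY_k$ with $Y_j$ is $(1-y_j^2)I_{ij}$. Bessel's inequality therefore gives
$$\sum_j(1-y_j^2)I_{ij}^2\le1-m_i^2\le4c_i.$$
For distinct neighbours $j,k$, let $Z$ be the sum of the other $d-2$ signs. Then $I_{ij}=\mathbb E\chi(Z+Y_k)$ and $I_{ik}=\mathbb E\chi(Z+Y_j)$, so $I_{ij}\le\frac{1+\beta}{1-\beta}I_{ik}$. It follows that $I_{ij}^2=O(c_i/d)$. Summing over the $d$ neighbours of $j$ proves the second half of (A3).

For the first half, use $|\mathbb Ee^{\mathrm{i}tY_k}|^2\le1-(1-\beta^2)\sin^2t$. Fourier inversion gives
$$|\Pr(Z=z-1)-\Pr(Z=z+1)|\le\frac1\pi\int_{-\pi}^{\pi}|\sin t|\,e^{-(1-\beta^2)(d-2)\sin^2t/2}\,dt=O(1/d).$$
Consequently
$$I_{ij}-I_{ik}=\tfrac12(y_k-y_j)\,\mathbb E[\chi(Z+1)-\chi(Z-1)]=O(1/d).$$
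Put $I_i=\max_jI_{ij}=O(d^{-1/2})$. Then $D$ differs from $\beta\,\mathrm{diag}(I_i)\,w$ by a matrix supported on the edges, with entries $O(1/d)$. Both matrices have bounded norm, so (A3) holds.

For the remaining conditions we use two standard estimates (see [18]). Let $Z$ be a sum of independent signs with variance $s^2$. With absolute constants,
$$\Pr(Z\le z)=\Phi\Big(\frac{z-\mathbb EZ}{s}\Big)+O(s^{-1}),\qquad \Pr(Z=z)=\frac2s\,\Phi'\Big(\frac{z-\mathbb EZ}{s}\Big)+O(s^{-2}), \tag{4}$$
the second for integers $z$ of the same parity as $Z$.

(b) Here $m_i$ depends only on $h_i$, which lies on a grid of step $2/\sqrt d$ in $[-\sqrt d,\sqrt d]$. Interpolate linearly between grid points. Outside this interval, extend to an activation with continuous positive derivative.

Between grid points the slope is $\beta\sqrt d\,\mathbb E\chi(Z)>0$, where $Z$ is a sum of $d-1$ independent signs with total variance $(1-\beta^2)(d-1)$. On segments that meet $[-R-1,R+1]$ we have $|\mathbb EZ|\le(R+2)\sqrt d$. By (4), the slope on $[-R-1,R+1]$ is bounded below uniformly for $d\ge d_0(R,\beta)$. Only finitely many $d$ remain, so (A2) holds. Condition (A1) is immediate.

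(c) By (4), $m_i=2\Phi(\beta\sqrt n\,h_i/\sigma_i)-1+O(n^{-1/2})$. Since $t\Phi'(t)$ is bounded, replacing $\sigma_i$ by $\hat\sigma_i$ changes this by $O(|\hat\sigma_i-\sigma_i|/\sqrt n)$. So $\sum_ie_i^2=O(1)$, which gives (A1). Condition (A2) holds because $\sqrt n/\hat\sigma_i$ is bounded above and below. □

Case (c) includes, with probability tending to one, independent identically distributed centred weights of known variance. Take $\hat\sigma_i^2=\mathbb E\sigma_i^2$, and apply the standard $O(\sqrt n)$ bound for the norm of a Wigner matrix to $(w_{ij})$ and to $(w_{ij}^2-\mathbb Ew_{ij}^2)$.

## 4 Fluctuations in the Steady State

An error $v$ in the weights of one neuron shows up in (2) only if $v\cdot x$ is not too small under $\pi$. For a Gibbs distribution this is proved from the explicit conditional laws. We use the dynamics instead, in the manner of the reverse Poincaré inequalities of semigroup theory [19]. Only a short time interval is involved, so the mixing time plays no role.

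**Theorem 2.** Suppose that a network satisfies (A3). For $|v|\le1$ put $q=\sum_j\langle c_j\rangle v_j^2$. Then
$$\big\langle\min\{(v\cdot x)^2,1\}\big\rangle\ \ge\ \frac{q^2}{180K^2}.$$

*Proof.* Denote the left side by $\rho$. Let $f$ be $v\cdot x$ clipped to $[-3,3]$, so that $\langle f^2\rangle\le9\rho$. Put
$$f_t=e^{tL}f,\qquad g=(\partial_jf_t)_j,\qquad z=g-v,\qquad u(t)=\langle|z|^2\rangle.$$
The number $\partial_jf$ always lies between $0$ and $v_j$, and it equals $v_j$ when $|v\cdot x|\le1$. Hence $u(0)\le\rho$.

We show that $u$ stays small for a while. The product rule reads $\partial_j(ab)=a\,\partial_jb+(\partial_ja)\,b(x^j)$. Also $\partial_jg_i=\partial_ig_j$, so $g_i(x^j)=g_i-2x_j\partial_ig_j$. Applying $\partial_j$ to $\dot f_t=\sum_i(m_i-x_i)g_i$ therefore gives
$$\dot g_j=Lg_j+r_j,\qquad r_j=-g_j+\sum_iD_{ij}g_i-2x_j\sum_iD_{ij}\,\partial_ig_j .$$
Let $Q=\sum_{i,j}c_i(\partial_ig_j)^2$. By (A3) and the Cauchy-Schwarz inequality,
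$$|r|\le(1+K)|g|+2K\sqrt Q\le2K(|z|+1)+2K\sqrt Q .$$
Now apply (1) to each $z_j$:
$$u'=-4\langle Q\rangle+2\langle z\cdot r\rangle\le\big\langle-4Q+4K|z|\sqrt Q+4K|z|^2+4K|z|\big\rangle\le9K^2u+1.$$
The last step uses $4K|z|\sqrt Q\le4Q+K^2|z|^2$ and $4K|z|\le4K^2|z|^2+1$. By Gronwall's inequality, $u(t)\le2(\rho+t)$ for $t\le1/(18K^2)$.

Since $g_j^2\ge v_j^2/2-z_j^2$ and $c_j\le1$, equation (1) also gives
$$-\frac d{dt}\langle f_t^2\rangle=4\Big\langle\sum_jc_jg_j^2\Big\rangle\ge2q-4u(t).$$
Note that $q\le1$, and integrate up to $s=q/(18K^2)$. We obtain
$$9\rho\ge2sq-8s\rho-4s^2\ge sq-\rho .$$
Thus $\rho\ge sq/10$, as claimed. □

A neuron whose input is usually very large hardly responds to its weights, so we count such neurons separately. Fix $H\ge1$ and put $\gamma_0=\gamma(\sqrt{2H})$. In an admissible network, call neuron $i$ *saturated at level $H$* if
$$\langle h_i^2\rangle>H\qquad\text{or}\qquad\langle|e_i|\rangle>\gamma_0/4 .$$
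Let $b$ be the number of saturated neurons. Since $|h|^2\le B^2n$ and $|e|^2\le B^2$,
$$b\le B^2n/H+16B^2/\gamma_0^2 . \tag{5}$$
For an exact network the second term can be omitted.

**Lemma 2.** There are $R>0$ and $0<\kappa\le1$, depending only on $B,K,\gamma,H$, with the following property. In an admissible network, put
$$\ell_{i,v}(x)=\mathbf 1\{|h_i|\le R\}\min\{(v\cdot x)^2,1\}.$$
Then every weight matrix $\Delta$ with all $|\Delta_i|\le2B$ satisfies
$$\sum_i\langle\ell_{i,\Delta_i}\rangle\ \ge\ \kappa\big(\|\Delta\|_F^2-12B^2b\big).$$

*Proof.* By (A2) and $|\phi_j|<1$, we have $1-|\phi_j(t)|\ge\gamma_0$ for $|t|\le\sqrt{2H}$. If $j$ is unsaturated, then $|h_j|\le\sqrt{2H}$ with probability at least $\frac12$. Hence
$$\langle c_j\rangle\ge\tfrac12\langle1-|m_j|\rangle\ge\tfrac12\big(\tfrac{\gamma_0}2-\tfrac{\gamma_0}4\big)=\tfrac{\gamma_0}8 .$$

Call row $i$ *good* if $i$ is unsaturated, $\Delta_i\ne0$, and at least half of $|\Delta_i|^2$ lies in unsaturated columns. Saturated rows contribute at most $4B^2b$ to $\|\Delta\|_F^2$. By symmetry, so do saturated columns. The other rows that are not good therefore contribute at most $8B^2b$. So the good rows contribute at least $\|\Delta\|_F^2-12B^2b$.

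For a good row, apply Theorem 2 to $v=\Delta_i/|\Delta_i|$, for which $q\ge\gamma_0/16$. This gives $\langle\min\{(v\cdot x)^2,1\}\rangle\ge2\kappa_0$, where $\kappa_0=(\gamma_0/16)^2/(360K^2)$. Take $R=\sqrt{H/\kappa_0}$. Then $\pi(|h_i|>R)\le\kappa_0$, and so $\langle\ell_{i,v}\rangle\ge\kappa_0$. Finally,
$$\ell_{i,\Delta_i}\ge\min\{|\Delta_i|^2,1\}\,\ell_{i,v}\ge\frac{|\Delta_i|^2}{4B^2}\,\ell_{i,v}.$$
Summing over the good rows proves the lemma with $\kappa=\kappa_0/(4B^2)$. □

From now on $\kappa_1=\gamma(R)\kappa/2$.

## 5 Incremental Learning

The rule in [1] alternates a clamped Hebbian phase with a free-running phase, and each phase ends an annealing run. We replace the free-running phase by a single response of each neuron to the data. This is a one-step form of contrastive divergence [20], whose relation to pseudolikelihood in the logistic case is due to Hyvärinen [21].

Suppose that $|J_{ij}|\le a$ for a known $a\le B/\sqrt n$. The learner holds weights $A$, initially zero, and its neurons use the fixed activations $\phi_i$. It processes $M$ samples with learning rate $\eta=B/(4\sqrt{nM})$, as follows.

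(1) Present the next sample $x$.

(2) Let each neuron produce a sign $x_i'$ with mean $\phi_i((Ax)_i)$.

(3) For all $i\ne j$, add $\eta\,(2x_ix_j-x_i'x_j-x_ix_j')$ to $A_{ij}$, and clip the result to $[-a,a]$.

The output $\bar A$ is the average of the $M$ matrices held just before the samples are presented. Each weight change uses only the two neurons that the weight joins.

**Theorem 3.** For every $\varepsilon>0$ there are $C$ and $n_0$, depending only on $\varepsilon,B,K,\gamma$, such that the following holds. If the samples come from an admissible network with $|J_{ij}|\le a\le B/\sqrt n$, and if $n\ge n_0$ and $M\ge Cn$, then
$$\mathbb E\|\bar A-J\|_F^2\le\varepsilon n .$$

*Proof.* Put $\Delta=A-J$ and $y=\Delta x$. Then $|\Delta_i|\le2B$ and $|y_i|\le2B\sqrt n$. Let $Z$ be the weight matrix with entries $Z_{ij}=2x_ix_j-x_i'x_j-x_ix_j'$. We have $\|Z\|_F^2\le16n^2$ and
$$\sum_{i,j}Z_{ij}\Delta_{ij}=-2\sum_i(x_i'-x_i)y_i .$$
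By (3), the mean of this quantity given $A$ is $-2\Gamma(\Delta)$, where
$$\Gamma(\Delta)=\Big\langle\sum_i\big[\phi_i(h_i+y_i)-m_i\big]y_i\Big\rangle .$$
Clipping does not increase the distance to $J$. As in the usual analysis of online gradient descent [22], the successive errors $\Delta^{(k)}$ satisfy
$$\mathbb E\|\Delta^{(k+1)}\|_F^2\le\mathbb E\|\Delta^{(k)}\|_F^2-4\eta\,\mathbb E\Gamma(\Delta^{(k)})+16\eta^2n^2 .$$
Summing, and using $\|\Delta^{(1)}\|_F^2=\|J\|_F^2\le B^2n$, we get
$$\frac1M\sum_{k=1}^M\mathbb E\Gamma(\Delta^{(k)})\le\frac{B^2n}{4\eta M}+4\eta n^2=2Bn\sqrt{n/M}. \tag{6}$$

It remains to bound $\Gamma$ from below. Write $\Gamma=\langle\sum_i(p_i-e_iy_i)\rangle$, where
$$p_i=[\phi_i(h_i+y_i)-\phi_i(h_i)]\,y_i\ge0 .$$
By (A2), for every $R'\ge0$,
$$p_i\ge\gamma(R')\min\{y_i^2,|y_i|\}\qquad\text{if }|h_i|\le R'. \tag{7}$$
Taking $R'=R$ and using Lemma 2 gives
$$\tfrac12\Big\langle\sum_ip_i\Big\rangle\ge\kappa_1\big(\|\Delta\|_F^2-12B^2b\big).$$

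The other half of $p_i$ absorbs the error terms. For a large $R'$, let $N(x)$ be the set of $i$ with $|h_i|>R'$ or $|e_i|>\gamma(R')/2$. By (A1), it has at most $2B^2n/R'^2$ elements once $n$ is large. The Cauchy-Schwarz inequality gives
$$\sum_{i\in N(x)}|e_iy_i|\le2B\sqrt n\cdot B\sqrt{\#N(x)}\le3B^3n/R' .$$
For $i\notin N(x)$, (7) shows that $p_i/2-e_iy_i\ge0$ if $|y_i|\ge1$. If $|y_i|<1$, this expression is at least $-|e_i|$. Since $\sum_i|e_i|\le B\sqrt n$,
$$\Gamma(\Delta)\ge\kappa_1\big(\|\Delta\|_F^2-12B^2b\big)-3B^3n/R'-B\sqrt n .$$
Combining this with (6) and the convexity of the squared norm,
$$\frac1n\,\mathbb E\|\bar A-J\|_F^2\le\frac{12B^2b}{n}+\frac1{\kappa_1}\Big(\frac{3B^3}{R'}+\frac B{\sqrt n}+2B\sqrt{\frac nM}\Big).$$
By (5) we can choose $H$ so that the first term is at most $\varepsilon/2$ for large $n$. This fixes $\kappa_1$. Then choose $R'$, and finally $n_0$ and $C$, so that the second term is at most $\varepsilon/2$. □

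Lemma 1(c), with $a=1/\sqrt n$, now gives the result for the dense RSBN.

**Corollary 1.** Fix $\beta\in(0,1)$, $B_0\ge1$ and $\varepsilon>0$. Consider a fully connected RSBN with $\|w\|\le B_0\sqrt n$, whose $\sigma_i$ are known to the accuracy required in Lemma 1(c). For large $n$, the incremental rule with $O(n)$ samples gives $\hat w=\sqrt n\,\bar A$ with
$$\mathbb E\,\frac1{n^2}\sum_{i,j}(\hat w_{ij}-w_{ij})^2\le\varepsilon .$$

## 6 Recovery of the Connections

Sparse networks should need far fewer samples. The usual route is a separate regression for each neuron, but the cancellation in (3) occurs only after summing over neurons. A joint estimate controls only the total error, and after rounding it may leave a small fraction of wrong weights. We remove these by repeatedly moving the centre of an $\ell_1$ penalty to the latest rounded estimate.

Let $\hat{\mathbb E}$ denote the average over $M$ samples, and let $0<\delta<1$. Put
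$$\hat F(A)=\hat{\mathbb E}\sum_i\big[\Psi_i((Ax)_i)-x_i(Ax)_i\big],\qquad\Lambda=\log\frac{2n^2}\delta,\qquad\lambda=10\sqrt{\frac\Lambda M}.$$
Let $\mathcal K$ be the convex set of weight matrices with all $|A_i|\le B$. Given a grid step $0<\alpha\le1$, start from $P=0$ and repeat the following steps $\lceil\log_2n\rceil+1$ times, always with the same samples.

(1) Find $A\in\mathcal K$ that minimizes $\hat F(A)+\lambda\|A-P\|_1$ to within $\lambda^2$.

(2) Round each entry of $A$ to the nearest multiple of $\alpha$, and call the result $P$.

Step (1) is a Lipschitz convex program. The algorithm therefore runs in time polynomial in $n$ and $M$, given routines for $\phi_i$ and $\Psi_i$.

**Theorem 4.** Let the samples come from an exact admissible network, and fix $H\ge1$. Let $b\le B^2n/H$ be the number of neurons with $\langle h_i^2\rangle>H$. There is $C=C(B,K,\gamma,H)$ such that, with probability at least $1-\delta$, both of the following hold.

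(a) If $J$ has $s$ nonzero entries, the matrix $A$ of the first round satisfies
$$\|A-J\|_F^2\le24B^2b+C(s+1)\Lambda/M .$$

(b) If all entries of $J$ are multiples of $\alpha$ and $M\ge C\Lambda/\alpha^2$, the final $P$ differs from $J$ in at most $129B^2b/\alpha^2$ entries. In particular, $P=J$ when $b=0$.

*Proof.* We first bound two sampling errors. For $i\ne j$, the function $\frac12L(x_ix_j)$ has mean zero and is bounded by $2$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all its sample averages are at most $3\sqrt{\Lambda/M}$ in absolute value. On this event, every weight matrix $\Delta$ satisfies
$$\Big|\hat{\mathbb E}\sum_i(m_i-x_i)(\Delta x)_i\Big|=\Big|\sum_{i\ne j}\Delta_{ij}\,\hat{\mathbb E}\,\tfrac12L(x_ix_j)\Big|\le3\sqrt{\Lambda/M}\,\|\Delta\|_1 . \tag{8}$$

Next, for $r=1,2,4,\dots$ let
$$V_{i,r}=\sup_{\|v\|_1\le r}\big(\langle\ell_{i,v}\rangle-\hat{\mathbb E}\ell_{i,v}\big).$$
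The map $t\mapsto\min\{t^2,1\}$ is 2-Lipschitz and vanishes at zero. Symmetrization and the contraction principle [24] give $\mathbb EV_{i,r}\le4r\sqrt{2\log(2n)/M}$. By the bounded differences inequality [24], $V_{i,r}$ exceeds its mean by $r\sqrt{\Lambda/M}$ with probability at most $e^{-2r^2\Lambda}$.

These probabilities sum over $i$ and $r$ to at most $\delta/2$. Outside the exceptional event, all $V_{i,r}\le7r\sqrt{\Lambda/M}$, and hence
$$\hat{\mathbb E}\ell_{i,v}\ge\langle\ell_{i,v}\rangle-14\sqrt{\Lambda/M}\,\|v\|_1\qquad\text{for all }i,v. \tag{9}$$
For $\|v\|_1\ge1$ this follows by taking $\|v\|_1\le r<2\|v\|_1$. For $0<\|v\|_1<1$ it follows from $\ell_{i,v}=\|v\|_1^2\,\ell_{i,v/\|v\|_1}$.

Assume (8) and (9). The rest of the proof is deterministic. By (A2),
$$\Psi_i(h_i+y)-\Psi_i(h_i)-\phi_i(h_i)y\ge\tfrac12\gamma(R)\,\mathbf 1\{|h_i|\le R\}\min\{y^2,1\}.$$
Combine this with (8), (9) and Lemma 2, recalling that $\phi_i(h_i)=m_i$ and $\gamma(R)\le1$. For every $A\in\mathcal K$ and $\Delta=A-J$ we obtain
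$$\hat F(A)-\hat F(J)\ge\kappa_1\big(\|\Delta\|_F^2-12B^2b\big)-\lambda\|\Delta\|_1 . \tag{10}$$

Consider one round. Let $T$ be the set of entries where the current $P$ differs from $J$, and let $N=\#T$. As in the analysis of the Lasso [23], the triangle inequality gives
$$\|A-P\|_1-\|J-P\|_1\ge\|\Delta\|_1-2\sum_{(i,j)\in T}|\Delta_{ij}|\ge\|\Delta\|_1-2\sqrt N\,\|\Delta\|_F .$$
Since $J\in\mathcal K$, the near-optimality of $A$ and (10) imply
$$\kappa_1\big(\|\Delta\|_F^2-12B^2b\big)\le2\lambda\sqrt N\,\|\Delta\|_F+\lambda^2\le\frac{\kappa_1}2\|\Delta\|_F^2+\frac{2\lambda^2N}{\kappa_1}+\lambda^2 .$$
As $\kappa_1\le1$,
$$\|\Delta\|_F^2\le24B^2b+4\lambda^2(N+1)/\kappa_1^2 . \tag{11}$$
In the first round $N=s$, which proves (a).

For (b), choose $C$ so large that $\lambda\le\kappa_1\alpha/8$. An entry is rounded wrongly only if $|\Delta_{ij}|\ge\alpha/2$. By (11), the number $N'$ of wrong entries after the round satisfies
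$$N'\le96B^2b/\alpha^2+(N+1)/4 .$$
After $t$ rounds this number is at most $128B^2b/\alpha^2+\frac13+4^{-t}n^2$. For $t=\lceil\log_2n\rceil+1$ it is less than $128B^2b/\alpha^2+1$. If $b=0$, it must be zero. If $b\ge1$, it is at most $129B^2b/\alpha^2$. □

**Corollary 2.** Let $\beta\in(0,1)$ and $d$ be known. Consider an RSBN with weights $\pm1$ on an unknown $d$-regular graph, and suppose that $\|w\|\le B_0\sqrt d$ for a known $B_0\ge1$. The following hold with probability at least $1-\delta$, using $Cd\log(n/\delta)$ samples and polynomial time.

(a) For any $\varepsilon>0$, the matrix $w$ is recovered with at most $\varepsilon nd$ wrong entries, where $C=C(\beta,B_0,\varepsilon)$.

(b) If $\langle(wx)_i^2\rangle\le Hd$ for every $i$, where $H\ge1$, then $w$ is recovered exactly, where $C=C(\beta,B_0,H)$.

In particular, for fixed $d$ and $\beta$, every RSBN with weights $\pm1$ on a $d$-regular graph is recovered exactly from $O(\log(n/\delta))$ samples, with no further hypothesis.

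*Proof.* Apply Lemma 1(b) and Theorem 4(b) with $\alpha=d^{-1/2}$. For (a), take $H\ge129B^4/\varepsilon$. For (b), we have $b=0$. For the last statement, the choices $B_0=\sqrt d$ and $H=d$ are always valid. □

The order $n$ in Corollary 1 and the order $\log n$ for fixed $d$ cannot be improved. A deterministic learner with $M$ samples has at most $2^{nM}$ possible outputs. Suppose each output is acceptable for at most $N$ members of a family $\mathcal W$. Then the success probability for a uniformly chosen member is at most $2^{nM}N/\#\mathcal W$. By conditioning on its random bits, the same bound holds for a randomized learner.

For fixed $d$ and even $nd$ there are $n^{\Omega(n)}$ labelled $d$-regular graphs, and $N=1$. So exact recovery needs $M=\Omega(\log n)$.

For the dense case, let $\mathcal W$ consist of the sign matrices with $\|w\|\le3\sqrt n$. These are all but a vanishing fraction of the $2^{\binom n2}$ sign matrices, and they share the same $\sigma_i$. If $\varepsilon\le1/16$, Markov's inequality shows that the estimate has at most $n^2/16$ pairs of wrong sign with probability at least $\frac12$. For large $n$ this gives $N\le2^{0.6\binom n2}$, and hence $M=\Omega(n)$.

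## 7 Conclusions

A symmetric threshold network with known activations is determined by its stationary distribution, whether or not detailed balance holds. For the RSBN at every fixed $0<\beta<1$, this leads to learning with the optimal order of samples in two settings. One is approximate learning of a fully connected network with weight norm $O(\sqrt n)$ and known noise variances. The other is exact learning of a network with weights $\pm1$ on a regular graph of known bounded degree.

Several restrictions remain. We assume sequential updating, independent samples and no hidden neurons. For an RSBN with general real weights, the noise variances must be supplied. Our bounds for real weights are in the Frobenius norm, whereas entrywise bounds from $O(\log n)$ samples are known for sparse logistic networks [7,8]. The constants grow rapidly as the noise or the error tolerance decreases. Finally, Theorem 3 concerns the one-step rule, and we make no claim about convergence of the annealed rule of [1].

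## References

[1] Zhao, J. A novel recurrent neural network for face recognition. Journal of Software, 2001, 12(8):1128–1139.

[2] Ackley, D.H., Hinton, G.E., Sejnowski, T.J. A learning algorithm for Boltzmann machines. Cognitive Science, 1985, 9:147–169.

[3] Neftci, E.O., Pedroni, B.U., Joshi, S., *et al.* Stochastic synapses enable efficient brain-inspired learning machines. Frontiers in Neuroscience, 2016, 10:241.

[4] Jordan, J., Petrovici, M.A., Breitwieser, O., *et al.* Deterministic networks for probabilistic computing. arXiv:1710.04931.

[5] Coolen, A.C.C. Statistical mechanics of recurrent neural networks I. Statics. arXiv:cond-mat/0006010.

[6] Bresler, G. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.

[7] Vuffray, M., Misra, S., Lokhov, A.Y., Chertkov, M. Interaction screening: efficient and sample-optimal learning of Ising models. NIPS, 2016.

[8] Klivans, A., Meka, R. Learning graphical models using multiplicative weights. FOCS, 2017.

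[9] Chandrasekaran, G., Klivans, A. Learning the Sherrington-Kirkpatrick model even at low temperature. arXiv:2411.11174.

[10] Jayakumar, A., Lokhov, A.Y., Misra, S., Vuffray, M. Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

[11] Gaitonde, J., Moitra, A., Mossel, E. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.

[12] Dettmer, S.L., Nguyen, H.C., Berg, J. Network inference in the non-equilibrium steady state. arXiv:1607.07715.

[13] Dettmer, S.L., Berg, J. Inferring the parameters of a Markov process from snapshots of the steady state. arXiv:1707.04114.

[14] Besag, J. Statistical analysis of non-lattice data. The Statistician, 1975, 24:179–195.

[15] Auer, P., Herbster, M., Warmuth, M.K. Exponentially many local minima for single neurons. NIPS, 1995.

[16] Duffin, R.J. Nonlinear networks. IIa. Bulletin of the American Mathematical Society, 1947, 53:963–971.

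[17] Wei, V., Lu, F. Learning interacting particle systems from unlabeled data. arXiv:2604.02581.

[18] Pitman, J. Probabilistic bounds on the coefficients of polynomials with only real zeros. Journal of Combinatorial Theory, Series A, 1997, 77:279–303.

[19] Bakry, D., Gentil, I., Ledoux, M. Analysis and Geometry of Markov Diffusion Operators. Springer, 2014.

[20] Hinton, G.E. Training products of experts by minimizing contrastive divergence. Neural Computation, 2002, 14:1771–1800.

[21] Hyvärinen, A. Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. Neural Computation, 2006, 18:2283–2292.

[22] Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[23] Bickel, P.J., Ritov, Y., Tsybakov, A.B. Simultaneous analysis of Lasso and Dantzig selector. Annals of Statistics, 2009, 37:1705–1732.

[24] Boucheron, S., Lugosi, G., Massart, P. Concentration Inequalities. Oxford University Press, 2013.
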